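\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mK}{\mathcal K}
\newcommand{\mE}{\mathcal E}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\mW}{\mathcal W}
\newcommand{\mH}{\mathcal H}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde O}
\newcommand{\per}{\mathrm{per}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{Optimal Deep Nonparametric Regression without Size Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

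\begin{document}
\maketitle

\begin{abstract}
A bound on the product of spectral norms certifies the stability of a deep ReLU network. Known optimal regression rates under such a bound also require a tuned depth and width. We study what the norm bound achieves when the architecture is unrestricted. Least squares then ranges over a full Lipschitz ball. For a Lipschitz regression function in dimension $d\geq3$, the classical risk bound is the suboptimal $n^{-1/d}$. We show that a growing norm budget, combined with a frozen random linear skip connection, overcomes this barrier. Under a uniform design and for H\"older smoothness $0<s\leq1$, least squares attains the minimax rate $n^{-2s/(2s+d)}$ in dimensions three and four, up to logarithmic factors. In higher dimensions it attains $n^{-4s/\{(s+2)d\}}$. Matching lower bounds show that neither these rates nor the required budgets can be improved. The budget can be selected from the data.
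\end{abstract}

\noindent\textit{MSC subject classifications.} Primary 62G08; secondary 68T07, 49Q22.\\
\textit{Keywords.} Deep neural networks, Lipschitz regression, over-parameterization, non-Donsker classes, optimal transport.

\section{Introduction}

Products of spectral norms play two roles in deep learning. They bound the sensitivity of a network to its input \citep{miyato}, and they measure the complexity of networks that are too large for parameter counting \citep{bartlett}. Recently, \citet{shi} showed that norm control is compatible with optimal estimation. They penalize a split spectral norm product (SSNP) and obtain the rate $n^{-2s/(2s+d)}$, up to a logarithmic factor, for H\"older smoothness $s>d/2+1$.

In that result, the variance is controlled by the architecture. The width is fixed, and the depth is matched to $n$ and $s$. Networks used in practice are often far larger. It is therefore natural to ask whether the norm product can serve as the only regularizer. \citet{goujon} proved that ReLU networks with norm product at most $G$ are dense in the ball of $G$-Lipschitz functions. The question thus concerns least squares over that entire ball.

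Existing theory suggests a negative answer when $d\geq3$. The entropy integral of the ball diverges, which is the regime of \citet{birge}. The resulting risk bound is $Gn^{-1/d}$ \citep{luxburg}. It is polynomially slower than the minimax rate, and it deteriorates as $G$ grows. Localization does not repair it. Narrow spikes at the design points already have correlation of order $Gn^{-1/d}$ with the noise.

In this paper, we show that a larger budget can nevertheless give a much smaller risk. We fit $a^\top x+\phi(x)$ by least squares, where $\phi$ is a network of arbitrary size with norm product at most $G$. The vector $a$ is drawn at random, with length of order $G$, and is not trained. Over the relevant range of $G$, we prove the risk bound
\begin{equation}\label{eq:intro}
\big(n^{-1/d}/G\big)^{s}+\big(Gn^{-1/d}\big)^{\min\{d,4\}/2}
\end{equation}
up to logarithmic factors. The first term decreases in $G$ even after the ball contains the truth. The second is much smaller than $Gn^{-1/d}$. Balancing them gives the minimax rate for $d=3,4$, without any sieve, binning or smoothing. For $d\geq5$, it gives the best rate available to this family of estimators.

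The proof faces three challenges. The first is bias. The estimator spends its budget on fitting noise, and the resulting active constraints distort the signal. We identify the squared spatial range of this distortion with a divergence in the variable $a$, which can then be integrated. The second is that the stochastic error is governed by differences of training losses that are far smaller than the noise correlation itself. We control them by an exact identity in distribution, which replaces a change of signal with a displacement of the design. The third is to convert these bounds in expectation into a bound on the fitted function. We do so by a multiscale argument that repeatedly halves a localization radius.

Section~\ref{sec:pre} specifies the model and the estimator, and Section~\ref{sec:key} describes the three techniques. The main theorem is in Section~\ref{sec:main}. Section~\ref{sec:opt} treats lower bounds and the choice of budget, and Section~\ref{sec:con} discusses limitations. The appendices contain all remaining proofs.

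\section{Preliminaries}\label{sec:pre}

\subsection{Nonparametric regression model}

We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $1\leq i\leq n$. For $0<s\leq1$, let $\mH^s(B_0)$ consist of the functions on $[0,1]^d$ with $\|f\|_\infty\leq B_0$ and $|f(x)-f(x')|\leq B_0|x-x'|^s$. Here $|\cdot|$ is the Euclidean norm. The following assumption is in force throughout.

\begin{assumption}
We have $d\geq3$, and the $X_i$ are independent and uniform on $[0,1]^d$. The errors are independent of the design and are independent copies of a centered, nondegenerate, sub-Gaussian variable.
\end{assumption}

Write $\ip fg=n^{-1}\sum_if(X_i)g(X_i)$, with associated seminorm $\|\cdot\|_n$. Vectors are identified with functions on the design, and $\|\cdot\|_2$ is the norm of $L^2([0,1]^d)$. Given a budget $G$, set
\[
L=\log n,\qquad h=n^{-1/d},\qquad k=\min\{d,4\},\qquad \delta=Gh,\qquad \mu=h/G.
\]
The notation $A\lesssim B$ means that $A\leq L^CB$ for $n\geq n_0$, and $\tO(B)$ denotes a quantity whose absolute value is $\lesssim B$. All constants depend only on $d,s,B_0$ and the error law. An event is \emph{negligible} if its probability is at most $e^{-cL^2}$ for large $n$.

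\subsection{Neural network classes}

Let $\phi$ be a scalar feedforward ReLU network with weight matrices $W^{(1)},W^{(2)},\ldots$ and arbitrary biases. Let $\rho(\phi)$ be either the product of their spectral norms or the SSNP of \citet{shi}. We use only the inequalities $\Lip(\phi)\leq\rho(\phi)\leq\prod_l\|W^{(l)}\|_{\rm op}$. For $G\geq0$ and $|a|\leq G/2$, define
\[
\mathcal F(G,a)=\{x\mapsto a^\top x+\phi(x):\ \rho(\phi)\leq G,\ \text{any depth and width}\}.
\]
A \emph{$(G,a)$-fit} is a measurable choice of $\wh f\in\mathcal F(G,a)$ such that
\[
\|Y-\wh f\|_n^2\leq\inf_{f\in\mathcal F(G,a)}\|Y-f\|_n^2+n^{-3}.
\]
The skip connection amounts to training on $Y_i-a^\top X_i$ and adding the trend back. Penalized estimators are included: a network $\phi$ that minimizes $\|Y-\phi\|_n^2+\lambda\rho(\phi)$ over all architectures, up to $n^{-3}$, is a $(\rho(\phi),0)$-fit.

Put $c(v)=G|v|+a^\top v$, and define
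\[
\mK(G,a)=\{w:\ w(x)-w(x')\leq c(x-x')\text{ for all }x,x'\in[0,1]^d\}.
\]
This is the $G$-Lipschitz ball translated by $a^\top x$. Theorem 1 of \citet{goujon} states that every $1$-Lipschitz map on a compact Euclidean set is a uniform limit of ReLU networks whose weight matrices have spectral norm at most one. Hence $\mathcal F(G,a)$ is dense in $\mK(G,a)$, and we obtain the following reduction.

\begin{lemma}\label{lem:reduce}
Every $(G,a)$-fit is within uniform distance $1/n$ of an exact least squares solution over $\mK(G,a)$.
\end{lemma}

The proofs use two auxiliary variants. The \emph{periodic class} $\mK^\per\subset\mK$ is defined with $\min_{m\in\mathbb Z^d}c(v+m)$ in place of $c(v)$. Under \emph{Poisson sampling}, the sample size $N$ is Poisson with mean $n$, and the normalization $1/n$ is retained. Both classes are convex and are closed under maxima, minima and addition of constants. They contain all $G/2$-Lipschitz functions, and their members are $3G/2$-Lipschitz. In the periodic case, these statements refer to the torus distance.

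For either class and a response vector $y$, define
\[
M_y(w)=\ip yw-\tfrac12\|w\|_n^2,\qquad \Phi(y)=\max_wM_y(w).
\]
The maximizers $\wh w_y$ are the least squares solutions, and their values on the design are unique. The function $\Phi$ is convex, with $0\leq\Phi(y)\leq\|y\|_n^2/2$. We have $\|\wh w_y\|_n\leq\|y\|_n$, and truncation shows that $\max_i|\wh w_y(X_i)|\leq\max_i|y_i|$. Every $w$ in the class satisfies
\begin{equation}\label{eq:opt}
\ip{y-\wh w_y}{w-\wh w_y}\leq0,\qquad \Phi(y)-M_y(w)\geq\tfrac12\|w-\wh w_y\|_n^2.
\end{equation}

\section{Three key techniques}\label{sec:key}

\subsection{Averaging over the skip connection}

Join two design points when the constraint between them is active. A small change in the responses moves each connected cluster rigidly, by the average change over that cluster. The bias is therefore determined by the spatial extent of the clusters. This extent is hard to estimate for a given $a$. However, its mean square equals $-\operatorname{div}_aV$, where $V$ is the first spatial moment of the residuals. The vector $V$ is easy to bound, and the divergence theorem gives the next lemma.

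\begin{lemma}\label{lem:skip}
Fix the design and the errors. Let $f_0\in\mH^s(B_0)$, and suppose that $16B_0^2\mu^s\leq\delta$. Let $a$ be uniform on the ball $\{|a|\leq R\}$, where $0<R\leq G/2$. With $S=\sup\{M_\varepsilon(z):\Lip(z)\leq2G\}$, the solutions over $\mK(G,a)$ satisfy
\[
\E_a\|\wh w_{f_0+\varepsilon}-f_0-\wh w_\varepsilon\|_n^2\leq B_0^2\Big\{\frac{4d(S+\delta)}{GR}\Big\}^s.
\]
\end{lemma}

The form of the derivative of a polyhedral projection is standard \citep{meyer}. Bounding a response by averaging over a linear perturbation is also a familiar idea for disordered systems \citep{aizenman}. The point here is that the linear perturbation controls the response to every H\"older signal.

\subsection{Replacing a signal by a displacement of the design}

The dual of least squares over $\mK$ is a transport problem between positive and negative residuals. Typical transport distances are of order $h$. A weak signal of wavelength $\ell$ can be created by moving points with positive errors in one direction and the remaining points in the other. Such a displacement has a small second-order effect on the transport cost.

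Call $(b,\beta)$ an \emph{$\ell$-oscillation} if the following holds for some coordinate direction $e$ and some partition of the cube into boxes. Each box has length at most $\ell$ in direction $e$. The function $\beta$ is constant on each box, and $|b|\leq\beta\leq1/2$. Finally, $b$ integrates to zero along every segment that crosses a box in direction $e$. Set $\kappa=\E|\varepsilon_1|/2$.

\begin{lemma}\label{lem:move}
Let $G>0$, $|a|\leq G/2$ and $\ell\geq h$. For either class, either sampling scheme and every deterministic $\ell$-oscillation,
\[
\E\Phi\big((1-\beta)\varepsilon+\kappa b\big)+\E\Phi\big((1-\beta)\varepsilon-\kappa b\big)-2\E\Phi(\varepsilon)\lesssim\mu^{-1}\ell^2\|\beta\|_2^2.
\]
\end{lemma}

A smoother with penalty $\mu\int|\nabla w|^2$ obeys a bound of the same form. Informally, the fitted noise acts as a roughness penalty with bandwidth $\sqrt\mu$. Our displacement resembles the coordinatewise transport of \citet{akt}. Deformations of a Poisson environment are used for a related purpose by \citet{bakhtin}.

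\subsection{Localization across scales}

Suppose we know that $\|\wh w_\varepsilon\|_2\leq t$. The optimal values then fluctuate by about $t(h/\ell)^{d/2}$, uniformly over perturbations at scale $\ell$. We perturb the response in the direction of a Haar component of $\wh w_\varepsilon$ itself. Lemma~\ref{lem:move} bounds the squared norm of that component by
\[
\tO\big(\delta^2+t\delta(\ell/h)^{2-d/2}\big).
\]
The exponent changes sign at $d=4$. Summation over scales replaces $t$ by $t/2$ as long as $t$ is well above $\delta^{k/4}$. We carry out this argument on the torus, where first-order terms vanish by translation invariance. The combination of a deformation bound with concentration follows \citet{dembin}, who study random surfaces with quadratic energy. Dimension four is critical there as well; see also \citet{dario}.

\section{Estimation theory}\label{sec:main}

\subsection{Main estimation result}

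Define
\[
G_n=n^{\frac{k-2s}{d(k+2s)}},\qquad
r_n=n^{-\frac{2sk}{d(k+2s)}}=
\begin{cases}n^{-2s/(2s+d)},&d=3,4,\\ n^{-4s/\{(s+2)d\}},&d\geq5.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $f_0\in\mH^s(B_0)$ with $0<s\leq1$. Suppose that $G\geq1$ and $16B_0^2(h/G)^s\leq Gh\leq1$. Draw $a$ uniformly from $\{|a|\leq R\}$, independently of the sample, where $0<R\leq G/2$. Then every $(G,a)$-fit satisfies
\begin{equation}\label{eq:main}
\E\|\wh f-f_0\|_2^2+\E\|\wh f-f_0\|_n^2\lesssim(h/R)^s+(Gh)^{k/2}.
\end{equation}
In particular, if $G=G_n$ and $G_n/\log n\leq R\leq G_n/2$, then both risks are at most $r_n(\log n)^C$ for all large $n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, we may replace $\wh f$ by an exact solution $\wh w_Y$ over $\mK(G,a)$. Decompose
\[
\wh w_Y-f_0=(\wh w_{f_0+\varepsilon}-f_0-\wh w_\varepsilon)+\wh w_\varepsilon.
\]

\textsc{Step 1. Distortion of the signal.} Lemma~\ref{lem:sup}, applied to $\mK(2G,0)$, gives $\E S\lesssim\delta$. By Lemma~\ref{lem:skip} and Jensen's inequality, the first term has expected squared empirical norm $\lesssim(h/R)^s$.

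\textsc{Step 2. The fit to pure noise.} Propositions~\ref{prop:per} and~\ref{prop:bdry} below give, uniformly in $a$,
\[
\E\|\wh w_\varepsilon\|_n^2\lesssim\delta^{k/2}+h\sqrt\delta.
\]
Moreover, $h\sqrt\delta=\delta\sqrt\mu\leq\delta^2+\mu\leq\delta^{k/2}+(h/R)^s$. This proves the empirical bound.

\textsc{Step 3. Prediction error.} On sets of diameter $L^2h$, the oscillation of $\wh w_Y-f_0$ is $\lesssim\delta+h^s$. Since $h^2\leq\mu$, Lemma~\ref{lem:good}(iii) gives the population bound outside a negligible event. That event contributes $o(1/n)$, because $\|\wh w_Y\|_\infty\leq\max_i|Y_i|+2G\sqrt d$.

For $G=G_n$, we have $\mu^s=\delta^{k/2}=r_n$ and $\delta\to0$. As $k>2$, the conditions on $G$ hold for large $n$.
\end{proof}

\subsection{Comparison with existing risk bounds}

Table~\ref{tab} displays the case $s=1$. The entropy bound is the benchmark for regression over Lipschitz balls; see \citet{luxburg} and \citet{gottlieb}. Two recent papers study least squares with a fixed Lipschitz constant. In \citet{supnorm}, the worst-case uniform error is shown to be of order $n^{-1/(2d)}$ for $d\geq3$ under a small fixed margin. In \citet{riskbias}, the minimax rate is recovered by binning the responses before projecting them. Theorem~\ref{thm:main} uses the individual responses and changes only the radius and the center of the ball.

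\begin{table}[ht]\centering
\caption{Squared risk for Lipschitz regression functions, up to logarithmic factors.}\label{tab}
\begin{tabular}{ccccc}\toprule
Dimension&Entropy bound&Theorem~\ref{thm:main}&Minimax rate&Budget $G_n$\\\midrule
$3$&$n^{-1/3}$&$n^{-2/5}$&$n^{-2/5}$&$n^{1/15}$\\
$4$&$n^{-1/4}$&$n^{-1/3}$&$n^{-1/3}$&$n^{1/12}$\\
$d\geq5$&$n^{-1/d}$&$n^{-4/(3d)}$&$n^{-2/(2+d)}$&$n^{1/(3d)}$\\\bottomrule
\end{tabular}
\end{table}

Width-free rates under other norm constraints were obtained by \citet{jiao} and \citet{yang}. The latter are minimax optimal for shallow networks. Those analyses rely on the small complexity of the constrained class, which is lost under spectral constraints at unrestricted depth. Finally, \citet{green} obtained the same exponents as in the third column for graph Laplacian smoothing. That estimator is linear and has an explicit quadratic penalty. Ours has no such penalty.

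\subsection{Supporting propositions}

Let $1\leq G\leq1/h$ and $|a|\leq G/2$ be deterministic. Write $\wh w_\varepsilon^\per$ and $\wh w_\varepsilon$ for the fits to pure noise over $\mK^\per$ and $\mK$. The first proposition is the outcome of the multiscale argument. The entropy method gives only $\delta$ on its right side.

\begin{proposition}[Periodic fit to noise]\label{prop:per}
We have $\E\|\wh w_\varepsilon^\per\|_n^2\lesssim\delta^{k/2}$.
\end{proposition}

The second proposition removes periodicity. It uses the fact that little residual mass is transported across the boundary of the cube.

\begin{proposition}[Boundary effect]\label{prop:bdry}
We have $\E\|\wh w_\varepsilon-\wh w_\varepsilon^\per\|_n^2\lesssim h\sqrt\delta$.
\end{proposition}

\section{Optimality and adaptation}\label{sec:opt}

\subsection{Lower bounds}

For $d=3,4$ and Gaussian errors, no estimator improves on $r_n$ \citep{stone}. The next theorem covers higher dimensions and the size of the budget. Its conclusions hold simultaneously for all indicated $G$, all $|a|\leq G/2$ and all $(G,a)$-fits. They therefore allow any data-dependent choice of the budget and the skip connection.

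\begin{theorem}\label{thm:lower}
Let $0<s\leq1$. Each conclusion below holds outside a negligible event.
\begin{itemize}
\item[(a)] If $\|f_0\|_\infty\leq B_0$, then $\|\wh f-f_0\|_n^2\gtrsim\min\{1,Gh\}^2$ for all $G\geq1$.
\item[(b)] For each $G_0\in[1,G_n]$, there is $f_0\in\mH^s(B_0)$ such that $\|\wh f-f_0\|_n^2\gtrsim(h/G_0)^s$ for all $G\leq G_0$.
\item[(c)] If $d\geq4$, there is $f_0\in\mH^s(B_0)$ such that $\|\wh f-f_0\|_n^2\gtrsim r_n$ for all $G\geq0$.
\end{itemize}
The functions in (b) and (c) may depend on $n$. These two bounds also hold for $\|\wh f-f_0\|_2^2$ whenever $G\leq n^{1/d}$.
\end{theorem}

By (b), the rate $r_n$ requires a budget $\gtrsim G_n$. Thus the combination of a bounded norm product and an optimal rate, which \citet{shi} achieve for smoother functions with a tuned architecture, is impossible in our setting.

\subsection{Data-driven choice of the budget}

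Suppose that an independent validation sample of size $n$ is available. For each $G\in\{1,2,4,\ldots\}$ with $G\leq n^{1/d}$, draw $a$ uniformly from $\{|a|\leq G/2\}$ and compute a $(G,a)$-fit. Truncate these fits to $[-L,L]$, and let $\wh f^{\rm V}$ be the one with the smallest validation loss.

\begin{corollary}\label{cor:adapt}
For every $0<s\leq1$ and $B_0>0$, we have $\sup_{f_0\in\mH^s(B_0)}\E\|\wh f^{\rm V}-f_0\|_2^2\lesssim r_n$.
\end{corollary}

This estimator requires no knowledge of the smoothness or the noise level.

\section{Conclusion and Discussion}\label{sec:con}

We have determined, up to logarithmic factors, the best rate of least squares over norm-constrained deep networks of unrestricted size with a frozen linear skip connection. The rate is minimax in dimensions three and four. In every dimension $d\geq3$, it is polynomially faster than the entropy bound.

Several questions remain. First, the upper bound uses the random vector $a$. Its length may be a vanishing fraction of the budget, but we do not prove the same rate for $a=0$. Lemma~\ref{lem:skip} is the only step that needs randomization. Second, we use the uniformity of the design, and we do not exploit smoothness beyond $s=1$. Third, the results concern near-minimizers of the training loss. They do not address the network size or the training time needed to find one.

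\appendix

\section{Supporting lemmas}

\subsection{Proof of Lemma~\ref{lem:reduce}}

By density and \eqref{eq:opt}, $\|\wh f-\wh w_Y\|_n^2\leq n^{-3}$. Hence $|\wh f(X_i)-u_i|\leq1/n$, where $u_i=\wh w_Y(X_i)$. The cost $c$ is subadditive, so the functions
\[
w^+(x)=\min_i\{u_i+c(x-X_i)\},\qquad w^-(x)=\max_i\{u_i-c(X_i-x)\}
\]
belong to $\mK$ and take the values $u_i$ on the design. They satisfy $w^-\leq w^+$ and $w^--1/n\leq\wh f\leq w^++1/n$. Thus $\max\{w^-,\min(\wh f,w^+)\}$ is the required solution. \qed

\subsection{The dual transport problem}

Write $c_{ij}$ for the cost of $X_i-X_j$ in the class under consideration. The extension $w^+$ above shows that the class restricts on the design to the polyhedron $\{u:u_i-u_j\leq c_{ij}\}$.

\begin{lemma}\label{lem:flow}
Let $G>0$, let the design points be distinct, and put $u=\wh w_y$ and $r=y-u$. There are $J_{ij}\geq0$, $i\neq j$, that vanish unless $u_i-u_j=c_{ij}$ and satisfy
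\[
\ip rz=\frac1n\sum_{i,j}J_{ij}(z_i-z_j)\quad\text{for all }z,\qquad\sum_j(J_{ij}+J_{ji})=|r_i|.
\]
Moreover, $\Phi(y)=\|u\|_n^2/2+n^{-1}\sum J_{ij}c_{ij}$. If $\Phi'$ corresponds to another design with costs $c'_{ij}$, then
\begin{equation}\label{eq:dual}
\Phi'(y)\leq\Phi(y)+\frac1n\sum_{i,j}J_{ij}(c'_{ij}-c_{ij}).
\end{equation}
\end{lemma}

\begin{proof}
The optimality conditions give multipliers on the active pairs with $r_i=\sum_j(J_{ij}-J_{ji})$. Choose them with minimal total mass. Suppose that $J_{ij},J_{jl}>0$. Then $u_i-u_l=c_{ij}+c_{jl}>0$, so $i\neq l$, and $(i,l)$ is active by subadditivity. Rerouting mass along $(i,l)$ would reduce the total. Hence no point has both inflow and outflow, which gives the formula for $|r_i|$.

For any vector $z$, we have $M_y(z)=\ip uz-\|z\|_n^2/2+\ip rz\leq\|u\|_n^2/2+\ip rz$, with equality at $z=u$. The last two claims follow.
\end{proof}

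\subsection{Proof of Lemma~\ref{lem:skip}}

Let $X$ be the $n\times d$ design matrix, and let $P$ be the projection onto the polyhedron of $\mK(G,0)$. The residual for the response $\varepsilon+tf_0$ over $\mK(G,a)$ is
\[
r(t,a)=(I-P)(\varepsilon+tf_0-Xa).
\]
The vector to be bounded is $r(0,a)-r(1,a)$. Put $V(t,a)=n^{-1}X^\top r(t,a)$.

The map $P$ is continuous, and it is affine on each of finitely many closed polyhedra covering $\mathbb R^n$. On each of them, its linear part $\Pi$ is the orthogonal projection onto a subspace defined by equations $u_i=u_j$. Thus $\Pi$ averages over the blocks $\mathcal C$ of a partition of the sample. Almost every $(t,a)$ is interior to the preimage of one of these polyhedra. At such a point, $\partial_tr=(I-\Pi)f_0$ and
\[
-\operatorname{div}_aV=\frac1n\operatorname{tr}\{X^\top(I-\Pi)X\}=\frac12\sum_{\mathcal C}\sum_{i,j\in\mathcal C}\frac{|X_i-X_j|^2}{n|\mathcal C|}=:\Sigma(t,a).
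\]
The weights $1/(n|\mathcal C|)$ sum to one. Therefore, Jensen's inequality gives
\begin{equation}\label{eq:cluster}
\|\partial_tr\|_n^2=\frac12\sum_{\mathcal C}\sum_{i,j\in\mathcal C}\frac{\{f_0(X_i)-f_0(X_j)\}^2}{n|\mathcal C|}\leq B_0^2\,\Sigma(t,a)^s.
\end{equation}

We next bound $V$. By assumption, $B_0\mu^{s/2}\leq\sqrt\delta/4=G\sqrt\mu/4$. Hence
\[
B_0v^s\leq B_0\mu^{s/2}(1+v/\sqrt\mu)\leq\sqrt\delta/4+Gv/4\qquad(v\geq0).
\]
The function $g_0(x)=\inf_{x'}\{f_0(x')+G|x-x'|/4\}$ is thus $G/4$-Lipschitz and satisfies $\|f_0-g_0\|_\infty\leq\sqrt\delta/4$. Let $0\leq t\leq1$, and put $z=\wh w_{\varepsilon+tf_0}-tg_0$, so that $\Lip(z)\leq2G$. For a unit vector $e$, the function $tg_0+Ge^\top x/4$ belongs to $\mK(G,a)$. By \eqref{eq:opt},
\[
\frac G4e^\top V\leq\ip rz=\ip{\varepsilon+t(f_0-g_0)-z}z\leq M_\varepsilon(z)+\tfrac12\|f_0-g_0\|_n^2\leq S+\delta.
\]
The map $V$ is Lipschitz in $a$. The divergence theorem on the ball of radius $R$ now gives
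\[
\E_a\Sigma(t,a)\leq\frac dR\sup_{|a|=R}|V(t,a)|\leq\frac{4d(S+\delta)}{GR}
\]
for almost every $t$. Since $\|r(1,a)-r(0,a)\|_n^2\leq\int_0^1\|\partial_tr\|_n^2\,dt$, the lemma follows from \eqref{eq:cluster} and Jensen's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:move}}

Let $\nu$ be the error law, and put $g(y)=(\sgn y-\E\sgn\varepsilon_1)/2$. Then $|g|\leq1$, $\int g\,d\nu=0$ and $\int yg(y)\,\nu(dy)=\kappa$. Let $\Psi(x)$ be the integral of $b$ in direction $e$, from the face of the box containing $x$ up to $x$. The map
\[
x\mapsto x\pm g(y)\Psi(x)e
\]
is an increasing bijection of each crossing segment, with derivative $1\pm g(y)b(x)$. Let $X_i^\pm$ be the preimage of $X_i$ under this map with $y=\varepsilon_i$. Write $\Phi^\pm$ for the value function of the new design.

The pairs $(X_i^\pm,\varepsilon_i)$ are independent with law $\{1\pm b(x)g(y)\}\,dx\,\nu(dy)$. This law can also be produced without moving any point. Retain $\varepsilon_i$ with probability $1-\beta_i$, where $\beta_i=\beta(X_i)$. Otherwise, replace it by a draw from $\{1\pm b(X_i)g(y)/\beta_i\}\nu(dy)$. Given the original sample, the new error has mean $(1-\beta_i)\varepsilon_i\pm\kappa b(X_i)$. Convexity of $\Phi$ yields
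\begin{equation}\label{eq:jensen}
\E\Phi\big((1-\beta)\varepsilon\pm\kappa b\big)\leq\E\Phi^\pm(\varepsilon).
\end{equation}

The displacements are $\xi_i^\pm=X_i^\pm-X_i=\mp g(\varepsilon_i)\Psi(X_i^\pm)e$. Along the segment through $X_i$, the function $\Psi$ is $\beta_i$-Lipschitz. Thus $|\xi_i^\pm|\leq\ell\beta_i$ and $|\xi_i^++\xi_i^-|\leq2\ell\beta_i^2$.

Choose $v_{ij}$ with $c_{ij}=c(v_{ij})$. It equals $X_i-X_j$ on the cube and is a minimizing representative in the periodic case. The new costs satisfy $c_{ij}^\pm\leq c(v_{ij}+\xi_i^\pm-\xi_j^\pm)$. The inequality $|v+\xi|\leq|v|+v^\top\xi/|v|+|\xi|^2/(2|v|)$ then gives
\[
c_{ij}^++c_{ij}^--2c_{ij}\leq4G(\beta_i^2+\beta_j^2)(\ell+\ell^2/|v_{ij}|).
\]
Let $D_i$ be the torus distance from $X_i$ to its nearest neighbor, so that $|v_{ij}|\geq\max(D_i,D_j)$. By Lemma~\ref{lem:flow},
\[
\Phi^+(\varepsilon)+\Phi^-(\varepsilon)-2\Phi(\varepsilon)\leq\frac{4G}n\sum_i|r_i|\,\beta_i^2\,(\ell+\ell^2/D_i).
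\]
Given the sample size $N$, we have $|r_i|\leq2\max_j|\varepsilon_j|$. This bound is independent of the design and has mean at most $C\sqrt{\log(N+1)}$. Also, $\PP(D_i\leq v\mid X_i,N)\leq CNv^d$, so $\E(D_i^{-1}\mid X_i,N)\leq CN^{1/d}$. The expectation of the last display is therefore $\lesssim G(\ell+\ell^2/h)\|\beta\|_2^2$. Combine this with \eqref{eq:jensen} and $\ell\geq h$. \qed

\subsection{Regularity of the sample}

Bisect the cube repeatedly, cycling through the coordinates. Let $\mQ_j$ be the resulting partition into $2^j$ boxes, and let $T_j$ be Lebesgue averaging over these boxes. Put
\[
q=\lceil\log_2n\rceil,\qquad\ell_j=2^{-j/d},\qquad\theta_j=(2^j/n)^{1/2}=(h/\ell_j)^{d/2}.
\]
The sides of a box in $\mQ_j$ lie between $\ell_j/2$ and $2\ell_j$. Let $\mE_1$ be the event that all $|\varepsilon_i|\leq L$ and that each box of $\mQ_q$ contains at most $L^2$ points. Let $\mE\subset\mE_1$ require in addition that
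\[
|\ip\varepsilon{1_Q}|+\big|\ip1{1_Q}-|Q|\big|\leq L^2\theta_j|Q|\qquad(Q\in\mQ_j,\ 0\leq j\leq q).
\]
By Bernstein's inequality and a union bound, $\mE^c$ is negligible under both sampling schemes. On $\mE$,
\begin{equation}\label{eq:count}
\ip1{1_Q}\geq|Q|/2\qquad\text{if }Q\in\mQ_j\text{ and }\theta_j\leq L^{-2}/2.
\end{equation}

\begin{lemma}\label{lem:good}
The following statements hold on $\mE$.
\begin{itemize}
\item[(i)] If $z$ is $\Lambda$-Lipschitz and $Q\in\mQ_j$ with $j\leq q$, then
\[
|\ip\varepsilon{z1_Q}|+\Big|\ip1{z1_Q}-\int_Qz\Big|\lesssim\Lambda h|Q|+\theta_j\int_Q|z|.
\]
\item[(ii)] If $z$ is $\Lambda$-Lipschitz on each box of $\mQ_q$, then $\|z\|_n^2\lesssim n^{-1}\sum_{Q\in\mQ_q}\sup_Qz^2\lesssim\|z\|_2^2+\Lambda^2h^2$.
\item[(iii)] For every $z$, we have $\|z\|_2^2\leq4\|z\|_n^2+2\sup_{|x-x'|\leq L^2h}|z(x)-z(x')|^2$.
\item[(iv)] If $N=n$, $z$ is $\Lambda$-Lipschitz and $\|z\|_n\gtrsim\Lambda h$, then $\|z\|_2\gtrsim\|z\|_n$.
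\end{itemize}
\end{lemma}

\begin{proof}
For (i), write $z=T_jz+\sum_{l=j}^{q-1}(T_{l+1}z-T_lz)+(z-T_qz)$. The first term contributes at most $L^2\theta_j\int_Q|z|$. The $l$th difference contributes at most $CL^2\Lambda\ell_l\theta_l|Q|$, and $\ell_l\theta_l\leq h$. The last term contributes at most $CL^3\Lambda h|Q|$.

For (ii), use the bound on box counts and $\sup_Qz^2\leq2|Q|^{-1}\int_Qz^2+C\Lambda^2h^2$. For (iii), use the finest partition to which \eqref{eq:count} applies. Its boxes have diameter at most $L^2h$. In each box, compare $z$ with its values at the design points.

For (iv), put $s_Q=\sup_Q|z|$ for $Q\in\mQ_q$. Boxes with $s_Q\leq\|z\|_n/2$ account for at most a quarter of $\|z\|_n^2$. In any other box, $|z|\geq s_Q/2$ on a volume fraction at least $c\min\{1,\|z\|_n/(\Lambda h)\}^d\gtrsim1$. Its contribution to $\|z\|_n^2$ is at most $L^2s_Q^2/n\lesssim\int_Qz^2$.
\end{proof}

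\begin{lemma}\label{lem:sup}
Let $1\leq G\leq2/h$. For either class and either sampling scheme, every solution $\wh w_\varepsilon$ satisfies $\|\wh w_\varepsilon\|_\infty\lesssim\sqrt\delta$ on $\mE$. Moreover, $\E\Phi(\varepsilon)\leq\E\ip\varepsilon{\wh w_\varepsilon}\lesssim\delta$.
\end{lemma}

\begin{proof}
Write $w=\wh w_\varepsilon$, and suppose that $H=\max w=w(x_0)>0$. Put $\varrho=\min\{H/G,1\}$. If $\varrho\leq L^2h$, then $H\leq L^2\delta\lesssim\sqrt\delta$. Otherwise, set
\[
z=\big(w-H/2-G\operatorname{dist}(\cdot,x_0)/2\big)_+.
\]
Then $w-z$ is a minimum of two members of the class. By \eqref{eq:opt}, $\ip\varepsilon z\geq\ip wz\geq(H/2)\ip1z$. The function $z$ is $2G$-Lipschitz, has maximum $H/2$ at $x_0$, and vanishes beyond distance $H/G$.

Choose $j$ with $\ell_j$ comparable to $\varrho$, such that the box $Q\in\mQ_j$ containing $x_0$ has diameter at most $\varrho/8$. Then $z\geq H/4$ on $Q$, and a bounded number of boxes cover the support of $z$. Since $\theta_j\leq CL^{-3}$, inequality \eqref{eq:count} and Lemma~\ref{lem:good}(i) give
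\[
H^2|Q|\lesssim(\delta+\theta_jH)|Q|.
\]
Now $\theta_jH\leq ChH/\varrho\leq C(\delta+hH)$. Hence $H\lesssim\sqrt\delta+h\lesssim\sqrt\delta$. The minimum of $w$ is treated by changing signs.

On $\mE$, Lemma~\ref{lem:good}(i) with $j=0$ now gives $\ip\varepsilon w\lesssim\delta+\sqrt{\delta/n}\lesssim\delta$. On $\mE^c$, use $|\ip\varepsilon w|\leq\|\varepsilon\|_n^2$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:per}}

We use Talagrand's convex distance inequality in the following form \citep[Corollary 4.7]{ledoux}. Let $Z$ be a function of independent coordinates $\omega=(\omega_Q)$. Suppose that for every $\omega$ there are $\alpha_Q(\omega)\geq0$ with $\sum_Q\alpha_Q(\omega)^2\leq\sigma^2$ and
\[
Z(\omega)\leq Z(\omega')+\sum_Q\alpha_Q(\omega)1\{\omega_Q\neq\omega'_Q\}\qquad\text{for all }\omega'.
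\]
Then $\PP(|Z-\operatorname{median}Z|\geq\sigma x)\leq4e^{-x^2/4}$.

Work with the periodic class under Poisson sampling. Let $\wh w$ be the largest solution for the response $\varepsilon$, with $\wh w=0$ for an empty sample. Put $\tau=\delta^{k/4}\geq\delta$. If $\delta\geq L^{-4}$, the proposition follows from Lemma~\ref{lem:sup}, so assume that $\delta<L^{-4}$. Let $U=L^C\sqrt\delta$ be the uniform bound in that lemma, and define
\[
\mW_t=\{w\in\mK^\per:\|w\|_\infty\leq U,\ \|w\|_2\leq t\},\qquad\pi(t)=\PP(\wh w\notin\mW_t).
\]
We claim that, for some constant $C_1$,
\begin{equation}\label{eq:halve}
L^{C_1}\tau\leq t\leq U\ \text{ and }\ \pi(t)\leq n^{-20}\quad\Longrightarrow\quad\pi(t/2)\leq\pi(t)+n^{-30}.
\end{equation}
Fix such a $t$. The constants in Steps 1--3 do not depend on $t$ or $C_1$.

\medskip
\textsc{Step 1. Uniform comparison with expectations.} For deterministic functions with $0\leq\beta\leq1/2$ and $|b|\leq\kappa+U$, put
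\[
Z_{\beta,b}=\max_{w\in\mW_t}M_{(1-\beta)\varepsilon+b}(w).
\]
Conditionally on $\mE_1$, the contents of the boxes of $\mQ_q$ are independent. Replacing the contents of $Q$ changes the objective at $w\in\mW_t$ by $\tO(n^{-1}\sup_Q|w|)$. Take these bounds, evaluated at the maximizer, as the weights $\alpha_Q$. The second inequality of Lemma~\ref{lem:good}(ii) is deterministic, and it gives $\sum_Q\alpha_Q^2\lesssim t^2/n$.

The conditional median is thus within $\tO(t/\sqrt n)$ of the conditional mean. Since $\E Z_{\beta,b}^2\lesssim1$, conditioning changes the mean by at most $n^{-10}$. Consequently,
\[
\PP\big(|Z_{\beta,b}-\E Z_{\beta,b}|>L^Cxt/\sqrt n\ \big|\ \mE_1\big)\leq4e^{-x^2}\qquad(x\geq1).
\]
For $j<q$, at most $\exp(C2^jL)$ pairs $(\beta,b)$ are constant on the boxes of $\mQ_{j+1}$ and take values in $n^{-3}\mathbb Z$. Apply the last bound to all of them with $x=2^{j/2}L$. Outside a negligible event, the deviations at every level $j$ are $\tO(t\theta_j)$.

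Whenever $\wh w\in\mW_t$, we have $Z_{0,0}=\Phi(\varepsilon)$ and $Z_{\beta,b}-Z_{0,0}\geq\ip{b-\beta\varepsilon}{\wh w}$. The first identity and $\pi(t)\leq n^{-20}$ imply that $\E Z_{0,0}\geq\E\Phi(\varepsilon)-Cn^{-10}$. Also, $Z_{\beta,b}\leq\Phi((1-\beta)\varepsilon+b)$ always. Define the deterministic functional
\[
F(\beta,b)=\E\Phi\big((1-\beta)\varepsilon+b\big)-\E\Phi(\varepsilon).
\]
We obtain an event $\mathcal A\subset\mE\cap\{\wh w\in\mW_t\}$, with $\PP(\mathcal A^c)\leq\pi(t)+n^{-30}$, on which
\begin{equation}\label{eq:uniform}
\ip{b-\beta\varepsilon}{\wh w}\leq F(\beta,b)+\tO(t\theta_j)
\end{equation}
for all $j<q$ and all these pairs. Rounding the values of $(\beta,b)$ changes either side by $\tO(n^{-3})$. Hence \eqref{eq:uniform} holds for all admissible pairs that are constant on $\mQ_{j+1}$, including pairs chosen from the data. We now work on $\mathcal A$.

\medskip
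\textsc{Step 2. Fine scales.} The sample law and the periodic class are invariant under translations of the torus. Therefore, the measures $\E\sum_i\wh w(X_i)1\{X_i\in\cdot\}$ and $\E\sum_i\varepsilon_i\wh w(X_i)1\{X_i\in\cdot\}$ are multiples of Lebesgue measure. The first is zero, because $\ip1{\wh w}=\ip1\varepsilon$. By Lemma~\ref{lem:sup}, deterministic $b$ and $\beta\geq0$ thus satisfy
\begin{equation}\label{eq:stat}
\E\ip b{\wh w}=0,\qquad\E\ip{\beta\varepsilon}{\wh w}\lesssim\delta\|\beta\|_2.
\end{equation}

Let $b$ lie in the range of $T_{j+1}-T_j$, with $|b|\leq1/2$. Then $(b,|b|)$ is a $2\ell_j$-oscillation. Evaluating the objective at $\wh w$ and using \eqref{eq:stat} gives $F(|b|,-\kappa b)\geq-\tO(\delta\|b\|_2)$. Lemma~\ref{lem:move} then yields
\[
F(|b|,\kappa b)\lesssim\mu^{-1}\ell_j^2\|b\|_2^2+\delta\|b\|_2.
\]
Summing Lemma~\ref{lem:good}(i) over $\mQ_{j+1}$ gives
\[
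\ip{\kappa b-|b|\varepsilon}{\wh w}=\kappa\int b\wh w+\tO(\delta\|b\|_2+t\theta_j).
\]
By \eqref{eq:uniform}, there is $C_2\geq1$ such that all these $b$ satisfy
\[
\int b\wh w\leq L^{C_2}\big(\mu^{-1}\ell_j^2\|b\|_2^2+\delta\|b\|_2+t\theta_j\big).
\]
Take $b=\eta\Delta_j$, where $\Delta_j=(T_{j+1}-T_j)\wh w$ and $\eta=\mu/(2L^{C_2}\ell_j^2)$. This choice is admissible, since $|b|\leq C\eta G\ell_j\leq CL^{-C_2}h/\ell_j\leq1/2$. As $\int b\wh w=\eta\|\Delta_j\|_2^2$, we obtain
\begin{equation}\label{eq:haar}
\|\Delta_j\|_2^2\lesssim\delta^2+t\theta_j\ell_j^2/\mu=\delta^2+t\delta(\ell_j/h)^{2-d/2}.
\end{equation}
Let $j_0$ be the first level with $\ell_{j_0}\leq\sqrt\mu=h/\sqrt\delta$. Then $j_0<q$. For $j_0\leq j<q$, we have $1\leq\ell_j/h\leq\delta^{-1/2}$, so the right side of \eqref{eq:haar} is at most $2t\tau$. Also, $\|\wh w-T_q\wh w\|_\infty\leq C\delta$. Orthogonality and Lemma~\ref{lem:good}(ii) give
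\begin{equation}\label{eq:fine}
\|\wh w-T_{j_0}\wh w\|_2^2+\|\wh w-T_{j_0}\wh w\|_n^2\lesssim t\tau.
\end{equation}

\medskip
\textsc{Step 3. Coarse scales.} By \eqref{eq:opt}, $\Phi(\varepsilon+b)\leq\Phi(\varepsilon)+\ip b{\wh w}+\|b\|_n^2/2$. Together with \eqref{eq:stat}, this gives $F(0,b)\leq\|b\|_2^2/2$. We have $\theta_{j_0}\leq C\delta^{d/4}\leq C\tau\leq CL^{-3}$. For $b=T_{j_0}\wh w/4$, inequality \eqref{eq:uniform} therefore gives
\[
\ip b{\wh w}\leq\tfrac12\|b\|_2^2+\tO(t\tau).
\]
On the other hand, \eqref{eq:count} and \eqref{eq:fine} give
\[
\ip b{\wh w}\geq3\|b\|_n^2-\|\wh w-T_{j_0}\wh w\|_n^2\geq\tfrac32\|b\|_2^2-\tO(t\tau).
\]
Thus $\|b\|_2^2\lesssim t\tau$, and \eqref{eq:fine} shows that $\|\wh w\|_2^2\leq L^{C_3}t\tau$ on $\mathcal A$. Taking $C_1=C_3+1$ proves \eqref{eq:halve}.

\medskip
\textsc{Step 4. Iteration.} Lemma~\ref{lem:sup} gives $\pi(U)\leq n^{-30}$. After $O(L)$ applications of \eqref{eq:halve}, we have $\|\wh w\|_2\leq L^{C_1}\tau$ with probability at least $1-n^{-20}$. Conditioning on $N=n$ multiplies the failure probability by at most $C\sqrt n$. Lemma~\ref{lem:good}(ii) converts this into a bound on $\|\wh w\|_n$. On the exceptional event, use $\|\wh w\|_n\leq\|\varepsilon\|_n$ and the Cauchy--Schwarz inequality. \qed

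\subsection{Proof of Proposition~\ref{prop:bdry}}

Let $J$ be the flow of Lemma~\ref{lem:flow} for the periodic problem. Let $v_{ij}$ be minimizing representatives, so that $c_{ij}=c(v_{ij})$. Call $(i,j)$ \emph{crossing} if $v_{ij}\neq X_i-X_j$. Put $z=\wh w_\varepsilon-\wh w_\varepsilon^\per$. If $J_{ij}>0$ and the pair is not crossing, then $z_i-z_j\leq0$. Since $\mK^\per\subset\mK$, inequality \eqref{eq:opt} and Lemma~\ref{lem:sup} give, on $\mE$,
\[
\|z\|_n^2\leq\ip{\varepsilon-\wh w_\varepsilon^\per}z=\frac1n\sum_{i,j}J_{ij}(z_i-z_j)\lesssim\frac{\sqrt\delta}n\sum_{\rm crossing}J_{ij}.
\]
Translate the design by an independent uniform element of the torus. This preserves its law, and we may keep the same $J$ and $v_{ij}$. A given pair is then crossing with probability at most $\sqrt d\,|v_{ij}|\leq2\sqrt d\,c_{ij}/G$. By Lemmas~\ref{lem:flow} and~\ref{lem:sup},
\[
\E\big(\|z\|_n^2\,1_\mE\big)\lesssim\frac{\sqrt\delta}G\,\E\Phi^\per(\varepsilon)\lesssim h\sqrt\delta.
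\]
On $\mE^c$, use $\|z\|_n\leq2\|\varepsilon\|_n$. \qed

\section{Proofs for Section~\ref{sec:opt}}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:reduce}, it suffices to treat exact solutions. Write $z=\wh w_Y-f_0$.

\medskip
\textsc{Part (a).} The argument is a version of the lower bound by Gaussian width of \citet{kur}. Let $I$ index the design points that have no other point within distance $2h$. The function
\[
z_0(x)=\sum_{i\in I}\sgn(\varepsilon_i)(h-|x-X_i|)_+
\]
is $1$-Lipschitz and bounded by $h$. The sum $\sum_{i\in I}\min\{1,|\varepsilon_i|\}$ has mean at least $cn$. By a packing bound, replacing one observation changes it by at most a constant. The bounded differences inequality gives $\ip\varepsilon{z_0}\geq c_0h$ outside a negligible event. We may also assume that $\|\varepsilon\|_n\leq L$ and $|\ip\varepsilon{f_0}|\leq Ln^{-1/2}$.

Apply \eqref{eq:opt} with $w=Gz_0/2$. For all $(G,a)$, this gives
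\[
\frac\delta2(c_0-\|z\|_n)\leq\ip{\varepsilon-z}{f_0+z}\leq Ln^{-1/2}+(L+B_0)\|z\|_n.
\]
If $G\geq1$, then $\delta\geq n^{-1/3}$. Hence either $\|z\|_n\geq c_0/2$ or $\|z\|_n\gtrsim\delta$.

\medskip
\textsc{Part (b).} For a large constant $C_4$, put
\[
m=\lceil L^{C_4}\sqrt{G_0/h}\,\rceil,\qquad A=\frac{B_0}{2\pi}m^{-s},\qquad G_1=\min\{G_0,\ L^{-C_4}A/h\}.
\]
Then $h^{-1/2}\leq m\leq h^{-1}$ and $A^2\gtrsim(h/G_0)^s\geq r_n\geq\max\{n^{-2/5},h^{4/3}\}$. In particular, $G_1\geq1$ for large $n$. For signs $\zeta_1,\ldots,\zeta_m$, define
\[
f_0=\sum_{l=1}^m\zeta_lf_l,\qquad f_l(x)=A\sin(2\pi mx_1)\,1\{l-1\leq mx_1<l\}.
\]
This function belongs to $\mH^s(B_0)$. Part (a) gives $\|z\|_n\gtrsim A$ when $G_1<G\leq G_0$. It remains to treat $G\leq G_1$.

Fix the signs and a pair $(G,a)$ with $0<G\leq G_1$. Put $\Gamma=\Phi(\varepsilon+f_0)+\Phi(\varepsilon-f_0)-2\Phi(\varepsilon)$. Applying \eqref{eq:opt} to both perturbed responses with $w=\wh w_\varepsilon$ gives
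\begin{equation}\label{eq:blind}
\|\wh w_Y-\wh w_\varepsilon\|_n^2\leq2\Gamma.
\end{equation}
With $\beta=A/\kappa$, the pair $(f_0/\kappa,\beta)$ is a $1/m$-oscillation, and
\[
\Phi(\varepsilon\pm f_0)\leq\Phi\big((1-\beta)\varepsilon\pm f_0\big)+\beta\ip\varepsilon{\wh w_{\varepsilon\pm f_0}}.
\]
When all $|\varepsilon_i|\leq L$, the three maximizers may be taken to be bounded by $2L$. Lemma~\ref{lem:good}(i) therefore bounds the mean of the last inner product by $\tO(\delta+n^{-1/2})$. Conditionally on this bound on the errors, replacing one observation changes $\Gamma$ by at most $CL^2/n$. Lemma~\ref{lem:move} and the bounded differences inequality now give, outside a negligible event,
\[
\Gamma\lesssim\frac{A^2G}{hm^2}+A\delta+n^{-1/2}.
\]
The logarithmic power here does not depend on $C_4$. For large $C_4$, we thus have $\Gamma\leq A^2/L$.

Now draw the signs uniformly and independently of the sample. By Bernstein's inequality, $A^2/(4m)\leq\|f_l\|_n^2\leq A^2/m$ for every $l$, outside a negligible event. The $f_l$ have disjoint supports, so
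\[
\sum_l\ip{f_l}{\wh w_\varepsilon}^2\leq(A^2/m)\|\wh w_\varepsilon\|_n^2.
\]
The function $\wh w_\varepsilon$ does not depend on the signs. By Hoeffding's inequality, $\ip{f_0}{\wh w_\varepsilon}\leq\|f_0\|_n\|\wh w_\varepsilon\|_n/2$ with conditional probability at least $1-e^{-cm}$. In that case, $\|f_0-\wh w_\varepsilon\|_n\geq\sqrt3A/4$. Then \eqref{eq:blind} gives $\|z\|_n\geq A/3$.

Take a union bound over an $n^{-2}$-net of the pairs $(G,a)$, which has polynomial size. The constraint polyhedra of neighboring pairs have Hausdorff distance at most $Cn^{-2}$ in $\|\cdot\|_n$. Adding their variational inequalities \eqref{eq:opt} shows that the corresponding solutions are at squared distance at most $Cn^{-2}\|Y\|_n$. Hence $\|z\|_n\geq A/4$ for all $G\leq G_1$ and $|a|\leq G/2$, outside a negligible event. By Fubini's theorem, this remains true for some deterministic choice of signs.

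\medskip
\textsc{Part (c) and the population norm.} Take $f_0$ from (b) with $G_0=G_n$. If $d\geq4$, then $(G_nh)^2=r_n$, so (a) covers $G\geq G_n$. Finally, $z$ is Lipschitz with constant $\Lambda=2G+2\pi Am$. For $G\leq1/h$, the bounds already proved give $\Lambda h\lesssim\delta+A\lesssim\|z\|_n$. Lemma~\ref{lem:good}(iv) completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:adapt}}

Condition on the $O(L)$ candidates. For a candidate $f$, the validation excess loss $\xi=(Y-f(X))^2-(Y-f_0(X))^2$ has mean $\|f-f_0\|_2^2$. It satisfies $\E|\xi|^p\leq p!\,(CL^2)^{p-1}\E\xi$ for all integers $p\geq2$. By Bernstein's inequality, with probability at least $1-n^{-2}$, every validation average differs from its mean by at most $\E\xi/2+CL^3/n$. Consequently,
\[
\E\|\wh f^{\rm V}-f_0\|_2^2\leq3\min_f\E\|f-f_0\|_2^2+CL^3/n.
\]
Truncation does not increase the error once $L\geq B_0$. One candidate has $G_n\leq G<2G_n$, and Theorem~\ref{thm:main} applies to it. \qed

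\end{document}
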